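# A Computational Blackwell Theorem for Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

In weakly supervised learning, labels reach the learner through a channel that may flip them, hide them, replace them by candidate sets, or pool them over bags. With unlimited computation, all informative channels allow the same concept classes to be learned. In this paper, we determine when one channel can replace another in polynomial-time, distribution-free PAC learning. For channels that act on single instances, with any number of classes, the answer is one linear feasibility condition for each subset of the classes. For multiple-instance learning, the answer is divisibility: bags of size $k$ can replace bags of size $q$ if and only if $k$ divides $q$. The reductions are unconditional. The separations assume injective pseudorandom generators and indistinguishability obfuscation. Obfuscation of circuits suffices for the multiple-instance theorem and several main cases of the instance-level theorem, whose general case uses obfuscation of Turing machines.

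## 1. Introduction

Weakly supervised learning asks for an accurate classifier when true labels are not observed. Its standard forms include noisy labels (Angluin and Laird, 1988), positive and unlabeled (PU) data (Denis, 1998), partial labels (Cour et al., 2011), complementary labels (Ishida et al., 2017) and multiple-instance examples (Blum and Kalai, 1998). Each form is described by a channel from true labels to observations.

Sample complexity separates these channels only by polynomial factors. Running time can separate them much further. For example, parities are easy to learn from clean labels and are believed to be hard to learn from noisy ones. However, the known computational comparisons concern particular pairs of models, and most give an inclusion in one direction only.

This leaves a general question. Given two channels $V$ and $W$, is every class that is efficiently learnable from $W$ also efficiently learnable from $V$? Blackwell (1953) answered the corresponding question for statistical decision problems: $W$ must equal $VG$ for a stochastic matrix $G$.

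In this paper, we answer it for efficient learning. A learner has three abilities that Blackwell's decision maker lacks. It can discard examples, tolerate a change in class proportions, and use a classifier for two classes to split the problem into smaller ones. We show that for instance-level channels these abilities account for every inclusion.

Our contributions are the following.

- We give a necessary and sufficient condition for one instance-level channel to replace another, for any number of classes and any pattern of zero entries (Theorem 1). In particular, we identify the channels that are as good as clean labels.
- We show that multiple-instance models are ordered by divisibility of the bag size (Theorem 2). Thus some class is efficiently learnable from bags of three but not from bags of two.
- We construct a code of exponential length over a constant alphabet that can be list decoded in polynomial time from any polynomially large set of positions (Theorem 4). This code is what makes the separations distribution-free.

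## 2. Related Work

**Comparison of channels.** Statistical comparisons of label corruptions were developed by van Rooyen and Williamson (2018). The relation $W=VG$ with $G$ merely nonnegative is studied in decision theory as weighted garbling (Kim and Obara, 2024). These works do not consider running time.

**Comparison of efficient learning models.** Statistical query algorithms tolerate label noise (Kearns, 1998), and some noise-tolerant learners are not of this kind (Blum et al., 2003). Denis (1998) related PU learning to the statistical query, noise and PAC models. Ralaivola et al. (2006) showed that several noise models coincide when the learner must handle all admissible rates. Blum and Kalai (1998) reduced multiple-instance learning to learning with one-sided noise, which leaves the converse undecided. Blanc et al. (2025) compared two adversarial models, malicious and nasty noise.

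**Wiretap coding.** The closest work in technique comes from cryptography. Ishai, Korb, Lou and Sahai (2022) obfuscate a statistical test that the output of one channel passes and that cannot be passed using another. Ishai, Jain, Lou, Sahai and Zhandry (2023) base this on indistinguishability obfuscation for binary-input channels. They hide a codeword in the adversary's uncertainty, list decode it inside the program, and check it with an injective generator. We use that proof pattern.

**Our position.** In wiretap coding, the sender chooses the inputs, the receiver observes every position, and the program may be larger than the data. In learning, an adversarial distribution chooses the positions and the class proportions, and the program must be much smaller than the attacker's sample. These differences require a new code and lead to a different order on channels. We know of no earlier characterization of this order.

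## 3. Problem Statement

Fix a label set $[K]$ with $K\ge2$. A *channel of bag size $k$* is a row-stochastic matrix $V$ with rational entries, rows indexed by $[K]^k$, and finitely many columns, called outputs. We require the $K$ rows $V(a,\dots,a)$ to be distinct, and write $\Delta>0$ for their least Euclidean distance. A channel is *instance-level* if $k=1$. Channels are fixed and known to the learner.

A concept class consists, for each $n$, of functions $c:\{0,1\}^n\to[K]$ with circuits of size at most a fixed polynomial in $n$. An example consists of independent instances $x_1,\dots,x_k\sim\mathcal D$ and an output $s$ drawn from the row $V(c(x_1),\dots,c(x_k))$. Write $\operatorname{err}(h)=\mathcal D(h\ne c)$.

Let $\mathcal L(V)$ be the family of classes that are efficiently learnable from $V$. This means that for every $c$ in the class and every $\mathcal D$, a learner running in time $\operatorname{poly}(n,1/\epsilon,1/\delta)$ outputs a circuit $h$ with $\operatorname{err}(h)\le\epsilon$, with probability at least $1-\delta$. Our task is to decide when $\mathcal L(W)\subseteq\mathcal L(V)$.

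Hypotheses can be compared without true labels. Versions of this fact are known for noisy labels (Angluin and Laird, 1988; Patrini et al., 2017) and for soft labels (Lei et al., 2024). We need the following form. Let $e_s$ denote a unit vector, and define
$$
L_V(h)=\mathbb E\,\|e_s-V(h(x_1),\dots,h(x_k))\|^2 .
$$

**Lemma 1.** *For every $c$, $\mathcal D$ and $h$,*
$$
\Delta^2\big(\operatorname{err}(h)/K^2\big)^k\le L_V(h)-L_V(c)\le2k\operatorname{err}(h).
$$

*Proof.* The difference is the expected squared distance between the rows of $V$ selected by $h$ and by $c$. This squared distance is at most $2$, and it vanishes unless $h$ errs in the bag. For the lower bound, some $a\ne b$ satisfy $\mathcal D(c=a,h=b)\ge\operatorname{err}(h)/K^2$. When the whole bag lies in this set, the distance is at least $\Delta$. ∎

Hence minimizing the empirical loss over small circuits learns every class from every channel with polynomially many examples. If $\mathrm P=\mathrm{NP}$, all the families $\mathcal L(V)$ coincide, so separations need an assumption. Throughout, indistinguishability refers to polynomial-size circuits, and $\lambda$ is the security parameter.

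**Assumption 1.** There is an injective pseudorandom generator $\mathrm{PRG}:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$. There is also an indistinguishability obfuscator for circuits. This is a polynomial-time randomized compiler that preserves the computed function exactly, and whose outputs on equivalent circuits of equal size are indistinguishable.

Such obfuscators follow from well-studied hardness assumptions (Jain et al., 2021).

**Assumption 2.** Assumption 1 holds, and there is also an obfuscator for polynomial-time Turing machines with inputs of unbounded length. It runs in time polynomial in $\lambda$ and the description length, preserves the function exactly, and causes polynomial slowdown. Indistinguishability is required for machines with equal description lengths, and equal outputs and running times on all inputs.

Constructions of this second kind use stronger, knowledge-type assumptions (Ishai, Pandey and Sahai, 2015).

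## 4. Analysis of Label Channels

### 4.1. Under Instance-Level Supervision

For $A\subseteq[K]$, let $V_A$ consist of the rows of $V$ indexed by $A$.

**Theorem 1.** *Let $V$ and $W$ be instance-level channels. Consider the following condition.*

> $(\star)$ *For every $A\subseteq[K]$ with $|A|\ge2$, there are a nonnegative matrix $G$ and a vector $d\in\mathbb R_{\ge0}^A$ with at least two positive entries such that*
> $$\operatorname{diag}(d)\,W_A=V_A\,G .$$

1. *If $(\star)$ holds, then $\mathcal L(W)\subseteq\mathcal L(V)$.*
2. *If $(\star)$ fails and Assumption 2 holds, then $\mathcal L(W)\not\subseteq\mathcal L(V)$.*
3. *In part 2, Assumption 1 suffices if $W$ is the identity, or $V$ has no zero entry, or $K=2$.*

The condition can be checked by linear programming. We now spell out the three cases of part 3.

**Channels as good as clean labels.** Call $a\in A$ *exposed in $A$* if some output of $V$ is possible under $a$ and under no other label of $A$. Taking $W$ to be the identity shows that $V$ supports all of efficient PAC learning exactly when every $A$ with $|A|\ge2$ has at least two exposed labels.

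Uniform complementary labels fail this test for $K\ge3$, although their channel matrix is invertible. In contrast, consider partial labels with candidate sets $\{1\},\{2\},\{1,3\},\{2,3\}$, each possible under each of its members. This channel passes the test, although it never reveals label $3$. No solution for $A=\{1,2,3\}$ has $d_3>0$ here, which is why $(\star)$ must allow zeros in $d$ and range over subsets.

**Noise matrices without zeros.** If $V$ has no zero entry, every nonzero column of $VG$ is positive. The condition reduces to the single equation $\operatorname{diag}(d)W=VG$ with $d>0$ and $G\ge0$.

**Two classes.** Let $I(V)\subseteq[-\infty,\infty]$ be the smallest interval containing the log-likelihood ratios of the possible outputs of $V$. The condition says that a translate of $I(W)$ lies in $I(V)$. Thus only the two most extreme outputs matter, however rarely they occur. Bounded intervals form a chain ordered by length. Above them lie the two incomparable kinds of half-line, PU data and its mirror image, and above these lie clean labels.

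### 4.2. Under Multiple-Instance Supervision

Let the labels be $0$ and $1$. The channel $\mathrm{MI}_k$ outputs the OR of the $k$ labels in a bag, so $\mathrm{MI}_1$ is ordinary PAC learning.

**Theorem 2.** *Under Assumption 1, for all positive integers $k$ and $q$,*
$$
\mathcal L(\mathrm{MI}_q)\subseteq\mathcal L(\mathrm{MI}_k)\quad\Longleftrightarrow\quad k\text{ divides }q .
$$

Bags of size two are therefore strictly weaker than clean labels, and incomparable with bags of size three. Moreover, the reduction of Blum and Kalai cannot be reversed for any fixed bag size. It places every class learnable with one-sided noise in every $\mathcal L(\mathrm{MI}_k)$, whereas $\mathcal L(\mathrm{MI}_q)\not\subseteq\mathcal L(\mathrm{MI}_{q+1})$.

## 5. Separation Method

Both theorems use one construction. Let $V$ and $W$ have bag sizes $k$ and $q$, and fix $A\subseteq[K]$ with $|A|\ge2$.

Take several independent bags of size $k$ whose labels are independent and uniform on $A$. Condition each bag on a possible output of $V$, and read the labels in $q$ distinct places. The laws on $A^q$ obtained in this way form a finite set $\mathcal P$. They describe the $q$-tuples that a user of $V$ can assemble. A rational-valued test $w:A^q\to[-1,1]$ is *safe* if $\mathbb E_\nu w\le0$ for all $\nu\in\mathcal P$.

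For a probability vector $\pi$ on $A$, put $\rho(\pi)=1-\max_b\pi_b$. Let $Y\sim\pi^{\otimes q}$, and let $S$ be the output of $W$ on $Y$.

**Definition 1.** The channel $W$ has a *gap* over $V$ if there are a set $A$, a finite set $\mathcal T$ of safe tests and a rational $\gamma\in(0,1]$ with one of the following properties.

- *Bounded gap.* For every $\pi$ with $\rho(\pi)>0$, some $w\in\mathcal T$ and some output $s$ satisfy
$$\mathbb P(S=s)\ge\gamma\rho(\pi)^q,\qquad\mathbb E[w(Y)\mid S=s]\ge2\gamma .$$
- *Filtered gap.* We have $k=q=1$, and a fixed $a\in A$ satisfies $w(a)\le0$ for all $w\in\mathcal T$. For every $\pi$ with $\rho(\pi)>0$, some $w\in\mathcal T$ and some $s$ satisfy
$$\mathbb E[w(Y)\mathbf 1\{S=s\}]\ge2\gamma(1-\pi_a).$$

**Theorem 3.** *Suppose that $W$ has a bounded gap over $V$ and Assumption 1 holds, or a filtered gap and Assumption 2 holds. Then some class in $\mathcal L(W)$ has no polynomial-time learner from $V$, even for fixed constants $\epsilon,\delta>0$.*

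In this class the labels are pseudorandom, and every instance carries an obfuscated program. The program reveals the labels to anyone who submits instances that score well on a safe test. The gap lets a user of $W$ do so under every distribution that cannot be handled by memorization.

To prove that the program is useless to a user of $V$, we hide a secret in the labels and show that every accepted submission determines it up to a short list. The submitted positions are arbitrary, so we need the following unconditional result.

**Theorem 4.** *Fix integers $r\ge2$ and $q\ge1$, and a number $\gamma>0$. Let $\Phi$ be a finite set of functions $\varphi:\mathbb Z_r^b\to\mathbb R$ of arities $1\le b\le q$, each with mean at most zero under the uniform law. There is a polynomially bounded, efficiently computable $M=M(\lambda)\ge\lambda$ such that, for all large $\lambda$, there are polynomial-size circuits computing*

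- *a code $z_u(i)\in\mathbb Z_r$, with message $u\in\{0,1\}^\lambda$ and position $i\in\{0,1\}^\lambda$;*
- *a decoder whose input is at most $M$ constraints $(\varphi_j,\mathbf i_j)$, where $\varphi_j\in\Phi$, $\mathbf i_j$ is a tuple of positions of matching length, and no position occurs twice in the input.*

*The decoder outputs a list containing every $u$ with $\sum_j\varphi_j(z_u(\mathbf i_j))\ge\gamma M$.*

Here $z_u$ acts on tuples coordinatewise.

## 6. Discussion

### 6.1. Role of the assumptions

Assumption 2 is used only for filtered gaps. These arise when the informative examples can be buried among arbitrarily many examples of one class, so that the program must read a list whose length grows with $1/\epsilon$. We do not know whether Assumption 1 suffices for all of Theorem 1.

### 6.2. Scope of the results

The separating classes are artificial. They rule out general reductions, including non-black-box ones, but they do not decide the complexity of a particular class such as halfspaces. Theorem 3 applies to arbitrary bag channels, but we have not classified all of them.

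## 7. Conclusion

We have characterized, under cryptographic assumptions, when one form of weak supervision can replace another in efficient learning. For instance-level channels, the criterion is a reweighted garbling on every subset of the classes. For multiple-instance examples, it is divisibility of the bag sizes.

---

Appendices A and B derive Theorems 1 and 2 from Theorem 3. Appendix C derives Theorem 3 from Theorem 4, which is proved in Appendix D.

## Appendix A. Proof of Theorem 1

### A.1. Sufficiency

Fix a class in $\mathcal L(W)$. We show by induction on $|A|$ that it is efficiently learnable from $V$ under all distributions with $c(x)\in A$ almost surely. The case $|A|=1$ is trivial.

For $|A|\ge2$, take $d$ and $G$ from $(\star)$. They solve a rational linear system, so we may take them rational. Scale them so that the rows of $G$ sum to at most one. Choose $a\ne b$ with $d_0=\min(d_a,d_b)>0$.

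Given an example $(x,t)$, output $(x,s)$ with probability $G(t,s)$, and discard it with the remaining probability. An instance with label $y$ produces $s$ with probability $d_yW(y,s)$. The retained examples are therefore $W$-examples from the distribution proportional to $d_{c(x)}\mathcal D(x)$.

For any $\zeta>0$, we can now find a circuit $g$ such that, with probability at least $1-\delta/4$, the set
$$
E=\{c=a,\ g\ne a\}\cup\{c=b,\ g=a\}
$$
has mass at most $\zeta$. Indeed, if the retention probability is at least $d_0\zeta$, run the $W$-learner with error parameter $d_0\zeta$. Otherwise $\mathcal D(c\in\{a,b\})<\zeta$, and any $g$ works. A time limit polynomial in $n$, $1/\zeta$ and $1/\delta$ handles both cases.

Let $m$ bound the sample sizes of the inductive learners for $A\setminus\{a\}$ and $A\setminus\{b\}$ with parameters $(\epsilon/4,\delta/8)$. Take $m'=O((m+\log(1/\delta))/\epsilon)$ and $\zeta=\min(\epsilon/4,\delta/(4m'))$. Find $g$, and then draw $m'$ fresh examples. With probability at least $1-\delta/4$, none lies in $E$.

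The region $\{g=a\}\setminus E$ has no label $b$, and the region $\{g\ne a\}\setminus E$ has no label $a$. Split the fresh examples according to $g$ and run the corresponding inductive learner on each part. With probability at least $1-\delta/4$, each region of mass at least $\epsilon/4$ receives $m$ examples. A lighter region contributes error at most $\epsilon/4$ under any hypothesis.

Joining the two hypotheses by $g$ gives error at most $\zeta+\epsilon/2$, with failure probability at most $\delta$. The recursion has depth less than $K$, so the time is polynomial.

### A.2. Necessity

Suppose that $(\star)$ fails at $A$. The cone generated by the columns of $V_A$ is rational and polyhedral. Write it as
$$\{v:\langle w,v\rangle\le0\text{ for all }w\in\mathcal T\},$$
where $\mathcal T\subset[-1,1]^A$ is finite and rational. The set $\mathcal P$ consists of the normalized nonzero columns of $V_A$, so these tests are safe. Define
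$$
J_{w,s}(d)=\sum_{y\in A}w(y)\,d_y\,W(y,s),\qquad
\mathcal R=\{d\ge0:\ J_{w,s}(d)\le0\text{ for all }w,s\}.
$$
Then $J_{w,s}(\pi)=\mathbb E[w(Y)\mathbf 1\{S=s\}]$, and $\mathcal R$ is the set of $d$ for which a suitable $G$ exists. It is a convex cone with no vector having two positive entries. Hence it is either $\{0\}$ or the ray of one unit vector $e_a$.

*Case 1: $\mathcal R=\{0\}$.* The function $\max_{w,s}J_{w,s}$ is continuous and positive on the probability simplex. It is therefore at least $2\gamma$ for some rational $\gamma>0$. Since $|w|\le1$, this gives a bounded gap.

*Case 2: $\mathcal R$ is the ray of $e_a$.* Then $e_a$ lies in the column cone of $V_A$, so $w(a)\le0$ for all $w\in\mathcal T$. Hoffman's bound (Hoffman, 1952) states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. The $\ell_1$ distance from $\pi$ to $\mathcal R$ is $1-\pi_a$. Hence, for some rational $\gamma>0$ and all $\pi\ne e_a$,
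$$
\max_{w,s}J_{w,s}(\pi)\ge2\gamma(1-\pi_a). \tag{1}
$$
This is a filtered gap. Theorem 3 now gives part 2.

For part 3, note first that Case 2 cannot occur if $V$ has no zero entry. In the other two situations, we show that Case 2 also gives a bounded gap. A maximizing pair in (1) satisfies
$$
\mathbb P(S=s)\ge2\gamma\rho(\pi),\qquad
\mathbb E[w(Y)\mid S=s]\ge2\gamma\,\mathbb P(Y\ne a\mid S=s).
$$
It suffices to bound the last probability below by a constant.

If $W$ is the identity, then $J_{w,a}(\pi)\le0$. Thus $s\ne a$, and the probability is one.

If $A=\{a,b\}$, then $w(b)>0$. The all-ones vector is the sum of the columns of $V_A$, so $w(a)\le-w(b)<0$. Now $\mathbb E[w(Y)\mid S=s]\ge0$ forces $\mathbb P(Y\ne a\mid S=s)\ge|w(a)|/2$. Since $\mathcal T$ is finite, this bound is uniform. ∎

## Appendix B. Proof of Theorem 2

If $k$ divides $q$, concatenate $q/k$ bags and take the OR of their outputs. This simulates $\mathrm{MI}_q$ exactly.

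Suppose that $k$ does not divide $q$, so $k\ge2$. Take $V=\mathrm{MI}_k$ and $W=\mathrm{MI}_q$. For $0<p\le1$, let $\nu_p$ be the law of $q$ independent Bernoulli$(p)$ labels conditioned on not all being zero. Let $\nu_0$ be its limit as $p\to0$, the uniform law on unit vectors. We claim that
$$
\nu_p\notin\operatorname{conv}\mathcal P\qquad\text{for all }p\in[0,1]. \tag{2}
$$

Put $\omega=\exp(2\pi\mathrm i/k)$ and $\xi=\omega-1\ne0$, and let $|Y|$ count the positive labels. Suppose that $\nu_p$ is a mixture of laws in $\mathcal P$. Every law used in the mixture must give probability zero to the all-zero vector. A proper part of a positive bag can be all zero, and different bags are independent. Hence each such law reads all $k$ labels of some positive bag. That bag contributes the factor
$$
\frac{(1+\xi)^k-1}{2^k-1}=0
$$
to $\mathbb E\,\xi^{|Y|}$. It follows that $\mathbb E_{\nu_p}\xi^{|Y|}=0$.

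However, this expectation equals $\xi$ at $p=0$ and $\xi^q$ at $p=1$. For $0<p<1$ and $t=p/(1-p)$, it equals
$$
\frac{(1+t\xi)^q-1}{(1+t)^q-1}.
$$
If this vanishes, then $|1+t\xi|=1$. The line through $1$ and $\omega$ meets the unit circle only at these two points, so $t=1$. Then $\omega^q=1$, a contradiction. This proves (2).

Describe the rational polytope $\operatorname{conv}\mathcal P$ within the simplex by finitely many inequalities $\mathbb E_\nu w\le0$, scaled so that $|w|\le1$. These tests are safe. By (2) and compactness, there is a rational $\gamma>0$ with $\max_w\mathbb E_{\nu_p}w\ge2\gamma$ for all $p$. For $\pi=(1-p,p)$, a bag is positive with probability at least $p\ge\rho(\pi)$. Thus $W$ has a bounded gap over $V$, and Theorem 3 applies. ∎

## Appendix C. Proof of Theorem 3

We use puncturable pseudorandom functions (PRFs), which follow from any pseudorandom generator (see Sahai and Waters, 2014). A key punctured at a fixed set evaluates the function outside that set. Given this key, the values on the set are indistinguishable from uniform.

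### C.1. The concept class

Consider a label vector uniform on $A^k$ and its output under $V$. Choose a multiple $r$ of $|A|$ such that all entries of $V$, all output probabilities and all posterior probabilities are multiples of $1/r$. For each possible output $s$, fix a map $\ell_s:\mathbb Z_r\to A^k$ that sends the uniform law to the posterior given $s$.

Apply Theorem 4 with margin $\gamma/(qkr)$ and with the finite family $\Phi$ described in Step 3 of C.3. This family does not depend on $M$ or $\lambda$. We obtain $M$, a code and a decoder.

Let $B$ be a multiple of $k$ with $B^2\le2^\lambda$. Identify the index set $\mathbb Z_B^2$ with the first $B^2$ strings of $\{0,1\}^\lambda$, and identify $A$ with $\mathbb Z_{|A|}$. Given a puncturable PRF $\alpha$ with values in $\mathbb Z_r$, define labels $y(j)=\alpha(j)\bmod|A|$.

The *lock* $\Gamma_y$ takes a test $w\in\mathcal T$, a submission and a query index $j$. It returns $y(j)$ if the submission is accepted, and $\bot$ otherwise. All indices in a submission must be distinct elements of $\mathbb Z_B^2$.

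- For a bounded gap, a submission consists of $M$ tuples of $q$ indices. It is accepted if the values of $w$ on their label vectors sum to at least $\gamma M$. This lock is a circuit.
- For a filtered gap, a submission is a list of any length. The lock cuts it after the $M$-th index whose label is not $a$, and rejects if there is no such index. It accepts if the values of $w$ on this prefix sum to at least $\gamma M$. This lock is a Turing machine.

Pad the lock and all programs in C.3 to a common size, which is a fixed polynomial in $\lambda$ independent of $B$. For Turing machines, also pad the running times to a common polynomial in $\lambda$ and the input length.

Let $P$ be an obfuscation of $\Gamma_y$, and call $H=(B,P)$ a *header*. An instance is a pair consisting of a header and a string in $\{0,1\}^\lambda$, encoded with a length $n$ that is a fixed increasing polynomial in $\lambda$. Put $X_H=\{H\}\times\mathbb Z_B^2$. The concept gives $(H,j)\in X_H$ the label $y(j)$, and gives all other instances a fixed default label in $A$.

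The class contains these concepts for all sufficiently large $\lambda$, all $B$, all keys and all coins of the obfuscator.

### C.2. Learning from $W$

It suffices to produce in polynomial time a list that contains a hypothesis of error at most $2\epsilon$ with probability at least $1/2$. Indeed, we can repeat $O(\log(1/\delta))$ times and estimate $L_W$ for every candidate to within $\epsilon$. By Lemma 1, the empirical minimizer has error $O(\epsilon^{1/q})$, and we rescale $\epsilon$.

Put $m_0=\lceil100M/(\gamma\epsilon^q)\rceil$ and $\theta=1/(100q^2m_0^2)$. The learner proceeds as follows.

1. Draw $O(\theta^{-1}\log(1/\theta))$ bags, and let $Z$ be the set of instances seen. With probability at least $0.98$, $Z$ contains every instance of mass at least $\theta$, and it contains an instance with the true header $H^*$ if $\mathcal D(X_{H^*})>\epsilon$.
2. Estimate the label of each $x\in Z$ from fresh bags of the form $(x,\dots,x)$. The corresponding rows of $W$ are distinct. Polynomially many examples therefore give, with probability at least $0.99$, the correct label for every $x\in Z$ of mass at least $\epsilon/|Z|$. The other points of $Z$ have total mass at most $\epsilon$.
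3. List the constant default hypothesis. For each header $H$ seen in $Z$ and each $b\in A$, list the hypothesis that uses the estimated labels on $Z$, the label $b$ on $X_H\setminus Z$, and the default elsewhere.
4. For each such $H$, each $w\in\mathcal T$ and each output $s$, draw $m_0$ fresh bags. Keep those with output $s$ that lie entirely in $X_H\setminus Z$. Form a submission from the first $M$ of them for a bounded gap, or from all of them for a filtered gap. List the hypothesis that runs the program in $H$ with this submission on $X_H$, and uses the default elsewhere.

Programs are run under the time bound of a genuine lock, and invalid answers are replaced by the default.

If $\mathcal D(X_{H^*})\le\epsilon$, the constant hypothesis suffices. Otherwise, condition on success in steps 1 and 2. Let $\mu=\mathcal D(X_{H^*}\setminus Z)$, and let $\pi$ be the label distribution on this set. If $\mu=0$ or $\mu\rho(\pi)\le\epsilon$, then step 3 lists a hypothesis of error at most $2\epsilon$.

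Assume now that $\mu\rho(\pi)>\epsilon$, and take $w$ and $s$ from Definition 1. The probability that a fresh instance outside $Z$ repeats is at most $(qm_0)^2\theta=0.01$.

*Bounded gap.* A bag is kept with probability at least $\mu^q\gamma\rho(\pi)^q\ge\gamma\epsilon^q$. Hence at least $M$ bags are kept with probability at least $0.99$. Their scores are independent, with mean at least $2\gamma$ and variance at most one.

*Filtered gap.* Since $w(a)\le0$ and $w\le1$, we have $\mathbb P(S=s,Y\ne a)\ge2\gamma\rho(\pi)$. Hence at least $M$ examples with label other than $a$ are kept with probability at least $0.99$. Split the kept sequence into blocks, each consisting of a run of labels $a$ followed by one other label. The block scores are independent, with mean
$$
\frac{\mathbb E[w(Y)\mathbf 1\{S=s\}]}{\mathbb P(S=s,\ Y\ne a)}\ge2\gamma .
$$
If the geometric run length has mean $g$, positivity of this mean gives $|w(a)|g\le1$. The variance of a block score is therefore at most $w(a)^2g(1+g)+1\le3$.

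In both cases, regard the kept examples as the start of an infinite independent sequence. By Chebyshev's inequality, the first $M$ scores sum to less than $\gamma M$ with probability at most $3/(\gamma^2M)\le0.01$. If none of these failures occurs, the lock accepts and step 4 lists the target concept itself. Thus the class belongs to $\mathcal L(W)$.

### C.3. Removing the lock

Given PRFs $f_1,f_2:\mathbb Z_B\to\mathbb Z_B$, define the two-round Feistel permutation
$$
\sigma(v,t)=(v',\,t+f_2(v')),\qquad v'=v+f_1(t).
$$
It partitions the indices into ordered *cells*
$$\big(\sigma(v,ke),\dots,\sigma(v,ke+k-1)\big),\qquad v\in\mathbb Z_B,\quad0\le e<B/k .$$
Name each cell by its first index. Since $\sigma$ is efficiently invertible, the cell of any index can be computed in time $\operatorname{poly}(\lambda)$.

**Lemma 2.** *Let $B$ be polynomially bounded in $\lambda$, and fix any keys for $f_1,f_2$. The following are indistinguishable.*

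- *Real: an obfuscation of $\Gamma_y$ for a random key of $\alpha$, together with an independently drawn output $s_i$ of $V$ on the labels of each cell $i$.*
- *Null: an obfuscation of the program that always returns $\bot$, together with independent outputs $s_i$, each generated from a fresh uniform vector in $A^k$.*

*Proof.* We pass from the real experiment to the null experiment in four steps.

*Step 1: pseudorandom outputs.* Generate $s_i$ from the labels of cell $i$ using the coins $\beta(i)\in\mathbb Z_r$, where $\beta$ is an independent puncturable PRF. Its key does not appear in the program, so this change is indistinguishable.

*Step 2: planting a secret.* Draw a uniform $u\in\{0,1\}^\lambda$. We replace the rule that generates cell $i$ by the following rule. First generate $s_i$ from its marginal law, using $\beta(i)$ alone. Then give the cell the label vector
$$
\ell_{s_i}\big(\alpha(i)+z_u(i)\big). \tag{3}
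$$
Call the resulting labeling $y_u$. If the PRF values on the cell are replaced by uniform values, both rules give the same joint law of labels and output.

We switch the cells one at a time in order of their names, by the standard puncturing argument (Sahai and Waters, 2014; Canetti et al., 2015). An intermediate program selects the rule by comparing a name with one stored threshold, so its size does not grow. One switch has four parts.

- Puncture both keys at the $k$ indices of the cell, and hard-wire its labels. The function is unchanged, so obfuscation hides this.
- Replace the punctured PRF values by uniform ones. Everything about the other cells is computable from the punctured keys, so PRF security applies.
- Change the rule for this cell. The distribution is unchanged.
- Undo the first two changes.

There are $B^2/k=\operatorname{poly}(\lambda)$ switches. At the end, the program is $\Gamma_{y_u}$, and the outputs $s_i$ do not depend on $u$.

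*Step 3: recovering the secret from an accepted submission.* We describe a polynomial-time procedure that uses the PRF keys, the code and the decoder, but not $u$. It maps a test and a submission to a list that contains $u$ whenever $\Gamma_{y_u}$ accepts.

For a bounded gap, each submitted tuple meets $b\le q$ distinct cells $i_1,\dots,i_b$. By (3), its score has the form $\varphi(z_u(i_1),\dots,z_u(i_b))$. The function $\varphi$ is determined by $w$, the values $s_i$ and $\alpha(i)$ of these cells, and the places read within them. There are finitely many such functions, and they form $\Phi$. Under uniform arguments, the labels read have a law in $\mathcal P$. Since $w$ is safe, $\varphi$ has mean at most zero.

Each cell meets at most $k$ tuples, so each tuple shares a cell with fewer than $qk$ others. Greedy coloring splits the tuples into $qk$ groups in which no cell is shared. If the submission is accepted, some group has total score at least $\gamma M/(qk)$. Decoding every group therefore finds $u$.

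For a filtered gap, consider any prefix of the submission. Delete the indices $i$ whose posterior given $s_i$ is concentrated on $a$. To each remaining index attach
$$
\varphi_i(z)=w(y)-\gamma\mathbf 1\{y\ne a\}+\gamma/r,\qquad\text{where }y=\ell_{s_i}(\alpha(i)+z).
$$
These functions form $\Phi$. Each has mean at most zero, because $w$ is safe and the posterior probability of $y\ne a$ is at least $1/r$.

Suppose that this is the prefix on which $\Gamma_{y_u}$ accepts. The deleted indices have label $a$, and $w(a)\le0$, so deleting them does not lower the score. Exactly $M$ of the $N\ge M$ remaining indices have labels other than $a$. Therefore
$$\sum_i\varphi_i(z_u(i))\ge\gamma M-\gamma M+N\gamma/r=N\gamma/r .$$
By averaging, one of the $N$ cyclic windows of length $M$ has sum at least $M\gamma/r$. Decoding every window of every prefix therefore finds $u$.

*Step 4: erasing the secret.* Replace the lock by a program that stores $\tau=\mathrm{PRG}(u)$ in place of $u$. It computes the list of Step 3 and searches it for a string $u'$ with $\mathrm{PRG}(u')=\tau$. If it finds one, it runs $\Gamma_{y_{u'}}$. Otherwise it returns $\bot$. By Step 3 and injectivity, this program is equivalent to $\Gamma_{y_u}$, so obfuscation hides the change.

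The experiment now depends on $u$ only through $\tau$. Replace $\tau$ by a uniform string. With probability at least $1-2^{-\lambda}$, it has no preimage, and the program always returns $\bot$. Replace the program by the null program. The key of $\beta$ is now absent from the program, so we may finally replace $\beta$ by a random function. ∎

### C.4. Hardness of learning from $V$

Let $\Delta$ refer to $V$, and set $\epsilon=\delta=\Delta^2/(32kK^k)$. Suppose that a polynomial-time learner achieves these parameters with $m=m(\lambda)$ bags. The bound $m$ does not depend on $B$, so we may choose $B=\lambda k^3(m+1)^2$.

We construct a distinguisher for Lemma 2, with the keys of $f_1,f_2$ chosen at random. It takes the $m+1$ cells with $v=0$ and $0\le e\le m$, and attaches the header $H$ to their indices. It gives the first $m$ cells and their outputs to the learner, obtaining $h$. It then computes the loss $\|e_s-V(h(x_1),\dots,h(x_k))\|^2\in[0,2]$ on the last cell, and accepts with probability half this loss.

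Let $L_0=\mathbb E\|e_S-V(Y)\|^2$, where $Y$ is uniform on $A^k$ and $S$ is its output under $V$.

In the real experiment, the lock is independent of $f_1,f_2$. Replacing them by random functions therefore changes the acceptance probability negligibly. The $k(m+1)$ indices used then have independent uniform first coordinates. Unless two of these collide, their second coordinates are also independent and uniform. Thus the cells are within total variation $1/\lambda$ of independent bags from the uniform distribution on $X_H$. By pseudorandomness of $\alpha$, the target has expected loss $L_0+o(1)$. Lemma 1 bounds the expected loss of $h$ by
$$
L_0+2k(\epsilon+\delta)+o(1)=L_0+\frac{\Delta^2}{8K^k}+o(1).
$$

In the null experiment, the last output comes from a uniform $Y\in A^k$ that is independent of $h$ and of the cell. Whichever row $h$ selects, it is at distance at least $\Delta/2$ from the row of some constant vector in $A^k$. The expected loss is therefore at least $L_0+\Delta^2/(4K^k)$.

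The distinguisher has constant advantage for random keys of $f_1,f_2$, and hence for some fixed keys. This contradicts Lemma 2. ∎

## Appendix D. Proof of Theorem 4

We use two published results.

- *Hypercontractivity* (O'Donnell, 2014, Theorems 9.21 and 9.22). A polynomial $Q$ of degree at most $D$ in independent uniform signs satisfies $\|Q\|_p\le p^{D/2}\|Q\|_2$ for $p\ge2$, and $\|Q\|_2\le e^D\|Q\|_1$.
- *Polynomial reconstruction* (Guruswami and Sudan, 1999). Given a set $E\subseteq\mathbb F_T^2$, one can list in time $\operatorname{poly}(T,\lambda)$ all polynomials of degree less than $\lambda$ whose graphs contain more than $\sqrt{2\lambda|E|}$ points of $E$.

Constants in $O(\cdot)$ depend only on $r$, $q$, $\gamma$ and $\Phi$.

### D.1. Polynomial majorants

Divide $\mathbb R$ into $r$ intervals of equal standard Gaussian measure. For $x\in\{\pm1\}^T$, let $\operatorname{bin}(x)\in\mathbb Z_r$ index the interval containing $T^{-1/2}\sum_tx_t$. For $\varphi\in\Phi$ of arity $b$, define
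$$
f_\varphi(x^1,\dots,x^b)=\varphi(\operatorname{bin}(x^1),\dots,\operatorname{bin}(x^b)).
$$

There is a constant $D$ such that, for all $T\ge D$ and all $\varphi\in\Phi$, every $D$-wise uniform law on $\{\pm1\}^{bT}$ gives $\mathbb Ef_\varphi\le\gamma/2$. Otherwise there would be counterexamples for one fixed $\varphi$ with $D,T\to\infty$. Along them, all mixed moments of the $b$ normalized sums converge to those of independent standard Gaussians. The sums then converge in distribution, so $\mathbb Ef_\varphi$ tends to the mean of $\varphi$. This mean is at most zero, a contradiction.

Linear programming duality, used as in Bazzi (2009) and Diakonikolas et al. (2010), gives a multilinear polynomial $Q_\varphi$ of degree at most $D$ with
$$
Q_\varphi\ge f_\varphi\ \text{ everywhere},\qquad\widehat Q_\varphi(\emptyset)\le\gamma/2 .
$$
Averaging makes $Q_\varphi$ invariant under permutations within each block. Under the uniform law, $\|Q_\varphi\|_1\le\mathbb E(Q_\varphi-f_\varphi)+\mathbb E|f_\varphi|=O(1)$, so $\|Q_\varphi\|_2=O(1)$. The orbit of a monomial of degree $d\le D$ has at least $(T/D)^d$ elements. Parseval's identity now gives
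$$
|\widehat Q_\varphi(U)|=O(T^{-|U|/2}). \tag{4}
$$

### D.2. The code

Let $T$ be the least prime that is at least $\lambda^{D+2}$. Regard $u\in\{0,1\}^\lambda$ as the coefficient vector of a polynomial $p_u$ over $\mathbb F_T$. For a function $g:\{0,1\}^\lambda\times\mathbb F_T^2\to\{\pm1\}$ to be chosen, set
$$
z_u(i)=\operatorname{bin}\Big(\big(g(i,t,p_u(t))\big)_{t\in\mathbb F_T}\Big).
$$

Put $\Omega_b=[b]\times\mathbb F_T^2$. For a tuple $\mathbf i$ of $b$ distinct positions, let $\psi(\mathbf i)$ be the vector with coordinates
$$
\psi_U(\mathbf i)=\prod_{(l,t,v)\in U}g(i_l,t,v),\qquad U\subseteq\Omega_b,\quad1\le|U|\le D .
$$
Let $R=\operatorname{poly}(\lambda)$ be its dimension when $b=q$. Set $M=3R^2$ and $\Lambda_0=2(2q\lambda)^{D/2}$.

Draw $g$ from a $3RqT^2$-wise uniform family. Such a family can be computed by polynomial-size circuits, using one bit of a random low-degree polynomial over a field of characteristic two.

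Fix an arity $b$ and a unit vector $\eta$. The quantity $\langle\eta,\psi(\mathbf i)\rangle$ is a polynomial of degree at most $D$ in uniform signs, with $L_2$ norm one. Call $\mathbf i$ *exceptional* for $\eta$ if its absolute value exceeds $\Lambda_0$. Hypercontractivity with $p=2q\lambda$ and Markov's inequality bound the probability of this by $2^{-2q\lambda}$.

These events are independent for any $3R$ pairwise disjoint tuples. The probability that $3R$ pairwise disjoint exceptional tuples exist is therefore at most
$$2^{3Rq\lambda}\cdot2^{-6Rq\lambda}=2^{-3Rq\lambda}.$$
Each of the $q$ unit spheres has a $1/2$-net with at most $5^R$ points. By a union bound, we can fix $g$ so that no net point has $3R$ pairwise disjoint exceptional tuples.

Given an input to the decoder, define
$$
F_\varphi=\frac1M\sum_{j:\ \varphi_j=\varphi}\psi(\mathbf i_j).
$$
Since $\|\psi(\mathbf i)\|\le\sqrt R$, every net point satisfies $|\langle\eta,F_\varphi\rangle|\le\Lambda_0+3R^{3/2}/M\le\Lambda_0+1$. Consequently, for every input,
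$$
\|F_\varphi\|\le\Lambda:=2(\Lambda_0+1)=O(\lambda^{D/2}). \tag{5}
$$

### D.3. The decoder

For $\varphi$ of arity $b$ and $U'\subseteq\Omega_b$ with $|U'|<D$, define a vector $C_{U'}$ on $\Omega_b$ by
$$
C_{U'}(e)=|F_\varphi(U'\cup\{e\})|\quad(e\notin U'),\qquad C_{U'}(e)=0\quad(e\in U').
$$
For every $\varphi$, every $U'$, every $l\in[b]$ and every $\tau\in\{0,1/M,\dots,1\}$, the decoder runs polynomial reconstruction on
$$
E_\tau=\{(t,v):\ C_{U'}(l,t,v)>\tau\}.
$$
It outputs every $u$ for which $p_u$ is found. This takes polynomial time. All entries of $C_{U'}$ are multiples of $1/M$ in $[0,1]$, so these sets include the level sets for all real $\tau>0$.

Suppose that $u$ is not output. Fix $\varphi$, $U'$ and $l$, and write $C=C_{U'}$. Since $|E_\tau|\le\|C\|^2/\tau^2$, the graph of $p_u$ contains at most $\min(T,\sqrt{2\lambda}\,\|C\|/\tau)$ points of $E_\tau$. Integrate over $0<\tau<\|C\|$, splitting the range at $\|C\|/T$. This gives
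$$
\sum_tC(l,t,p_u(t))\le\kappa\|C\|,\qquad\kappa=1+\sqrt{2\lambda}\ln T. \tag{6}
$$

Let $\Omega^u=\{(l,t,p_u(t)):l\in[b],\ t\in\mathbb F_T\}$, and fix $1\le d\le D$. Sum (6) over $l$ and over the at most $(qT)^{d-1}$ sets $U'\subseteq\Omega^u$ of size $d-1$. By (5), we have $\sum_{U'}\|C_{U'}\|^2\le d\Lambda^2$. The Cauchy–Schwarz inequality then yields
$$
d\sum_{U\subseteq\Omega^u,\ |U|=d}|F_\varphi(U)|\le q\kappa\,(qT)^{(d-1)/2}\sqrt d\,\Lambda. \tag{7}
$$

Finally, bound each constraint by its majorant, identifying $\Omega^u$ with the variables of $Q_\varphi$. By (4) and (7),
$$
\frac1M\sum_j\varphi_j(z_u(\mathbf i_j))
\le\frac\gamma2+\sum_{\varphi\in\Phi}\ \sum_{\substack{U\subseteq\Omega^u\\1\le|U|\le D}}|\widehat Q_\varphi(U)|\,|F_\varphi(U)|
\le\frac\gamma2+O\!\left(\frac{\kappa\Lambda}{\sqrt T}\right).
$$
The last term is $O(\lambda^{-1/2}\log\lambda)$, so the right side is less than $\gamma$ for large $\lambda$. Hence every $u$ with total score at least $\gamma M$ is output. ∎
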